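\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tU}{\tilde{U}}

\begin{document}
\title{Validity of the Reverse Time Martingale Algorithm via a One-Step Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a probability $s$ is accessible only through random lower and upper estimates, which form a reverse time supermartingale and a reverse time submartingale. \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts gave an algorithm that turns such estimates into an exact $s$-coin, and found the distribution of its running time. We give a simpler proof of their theorem. The estimates and the nested bounds computed by the algorithm arise from the same linear formula, so conditioning the bounds on the future returns the estimates. Both assertions of the theorem follow at once. The proof uses only the elementary rules of conditional expectation, and applies directly to the Bernoulli factory problem.
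\end{abstract}

\section{Introduction} \label{sec_intro}

Consider the task of tossing an $s$-coin, i.e.\ a Bernoulli variable with mean $s$, when $s$ cannot be computed exactly. If nested intervals shrinking to $s$ are available, it suffices to draw one uniform variable and wait until it falls to the left or to the right of an interval (\cite{Devroye}). Often, however, one has only random intervals $[L_n,U_n]$ which are not nested and whose endpoints approach $s$ in expectation. The standard example is the Bernoulli factory problem (\cite{KeaneOBrien}, \cite{NacuPeres}), where $s=f(p)$ and the $n$th interval is computed from $n$ tosses of a $p$-coin. The main theorem of \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts (Theorem~2.5 of \cite{LKPR}) states that under reverse time martingale conditions an explicit algorithm still produces an $s$-coin, and that it runs for more than $n$ iterations with probability $\E(U_n-L_n)$. See \cite{FlegalHerbei} for its use in exact sampling and \cite{ThomasBlanchet} for a related implementation of the Bernoulli factory.

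The algorithm replaces $[L_n,U_n]$ by nested intervals $[\tL_n,\tU_n]$, and the work lies in showing that the endpoints keep their expectations. The proof in \cite{LKPR}, which is the only proof of the general theorem known to us, expands each increment of $\tL_n$ as a product over all earlier iterations and removes the factors by successive conditioning. It then invokes a lemma on the almost sure limit of nested random intervals.

In Section~\ref{sec_theory} we show instead that, given the future, $\tL_n$ and $\tU_n$ have conditional expectations $L_n$ and $U_n$. This stronger statement is easier to prove, because it passes directly from $n-1$ to $n$. It has two precursors. In the Bernoulli factory setting, Nacu and Peres (proof of Proposition~3 in \cite{NacuPeres}) inductively choose sets of binary strings containing a prescribed fraction of the strings with each number of ones, and our identity is the probabilistic form of that requirement. Also, the successive conditioning in \cite{LKPR} implicitly evaluates the conditional expectation of the length $\tU_n-\tL_n$. The algorithm and the theorem belong to \cite{LKPR}, and the contribution of this note is the proof. Section~\ref{sec_factory} specializes the result to polynomial envelopes.

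\section{Simulation from Reverse Time Martingale Bounds} \label{sec_theory}

All relations between random variables are understood almost surely. Put $L_0=0$ and $U_0=1$, and let $L_n,U_n$, $n\geq 1$, be random variables with
\begin{gather}
0\leq L_n\leq U_n\leq 1, \label{assu_order}\\
l_n:=\E L_n\to s \qquad\textrm{and}\qquad u_n:=\E U_n\to s. \label{assu_mean}
\end{gather}
Let $\G_0\supseteq\G_1\supseteq\cdots$ be $\sigma$-algebras such that $L_n$ and $U_n$ are $\G_n$-measurable. The reverse time super- and submartingale conditions are that, for $n\geq1$,
\begin{equation} \label{assu_mg}
L_n^*:=\E(L_{n-1}\mid\G_n)\leq L_n
\qquad\textrm{and}\qquad
U_n^*:=\E(U_{n-1}\mid\G_n)\geq U_n.
\end{equation}
The setting of \cite{LKPR} is the case $\G_n=\sigma(L_k,U_k:k\geq n)$. It is also assumed there that $L_n^*$ and $U_n^*$ equal the conditional expectations given $(L_n,U_n)$ alone, which we shall not need.

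With the convention $0/0=0$, define the weights
\[
\alpha_n=\frac{L_n-L_n^*}{U_n^*-L_n^*},\qquad
\beta_n=\frac{U_n^*-U_n}{U_n^*-L_n^*}.
\]
Starting from $\tL_0=0$ and $\tU_0=1$, define for all $n\geq1$
\begin{equation} \label{eqn_tilde}
\tL_n=\tL_{n-1}+\alpha_n(\tU_{n-1}-\tL_{n-1}),\qquad
\tU_n=\tU_{n-1}-\beta_n(\tU_{n-1}-\tL_{n-1}).
\end{equation}
In this notation Algorithm~4 of \cite{LKPR} reads as follows.

\begin{alg} \label{alg_main} ~\\
1. draw $V\sim U(0,1)$, independent of $\G_0$, and put $n=1$;\\
2. observe $L_n,U_n$, and evaluate $L_n^*,U_n^*$ and then $\tL_n,\tU_n$;\\
3. if $V\leq\tL_n$, return $C=1$;\\
4. if $V>\tU_n$, return $C=0$;\\
5. otherwise increase $n$ by one and go to step 2.
\end{alg}

Write $N$ for the number of iterations performed.

\begin{thm}[\cite{LKPR}] \label{thm_main}
Under \eqref{assu_order}, \eqref{assu_mean} and \eqref{assu_mg}, Algorithm~\ref{alg_main} stops almost surely, $\Prob(C=1)=s$, and $\Prob(N>n)=u_n-l_n$ for every $n$.
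\end{thm}

\begin{proof}
Since $L_n^*\leq L_n\leq U_n\leq U_n^*$, the weights satisfy $\alpha_n,\beta_n\geq0$ and $\alpha_n+\beta_n\leq1$. They are $\G_n$-measurable, and by their definition
\begin{equation} \label{eqn_star}
L_n=L_n^*+\alpha_n(U_n^*-L_n^*),\qquad
U_n=U_n^*-\beta_n(U_n^*-L_n^*).
\end{equation}
(If $U_n^*=L_n^*$, all four endpoints coincide and \eqref{eqn_star} is trivial.) We claim that
\begin{equation} \label{eqn_key}
\E(\tL_n\mid\G_n)=L_n,\qquad \E(\tU_n\mid\G_n)=U_n.
\end{equation}
This is clear for $n=0$. If it holds for $n-1$, then by the tower property $\E(\tL_{n-1}\mid\G_n)=L_n^*$ and $\E(\tU_{n-1}\mid\G_n)=U_n^*$. Conditioning on $\G_n$ therefore turns the right-hand sides of \eqref{eqn_tilde} into those of \eqref{eqn_star}, which proves \eqref{eqn_key}.

By \eqref{eqn_tilde} and the bounds on the weights, $0\leq\tL_{n-1}\leq\tL_n\leq\tU_n\leq\tU_{n-1}\leq1$. So after $n$ iterations the algorithm has returned $1$ exactly when $V\leq\tL_n$, and is still running exactly when $\tL_n<V\leq\tU_n$. As $V$ is uniform and independent of $(\tL_n,\tU_n)$, taking expectations in \eqref{eqn_key} gives
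\[
\Prob(N\leq n,\;C=1)=\E\tL_n=l_n,\qquad
\Prob(N>n)=\E(\tU_n-\tL_n)=u_n-l_n.
\]
Now let $n\to\infty$ and use \eqref{assu_mean}.
\end{proof}

\begin{remark}
The value assigned to $0/0$, left unspecified in \cite{LKPR}, has no effect on the algorithm. Indeed, $D=\{U_n^*=L_n^*\}$ belongs to $\G_n$, so
\[
\Prob(D\cap\{N\geq n\})=\E\big(\mathbb{I}_D\,(\tU_{n-1}-\tL_{n-1})\big)
=\E\big(\mathbb{I}_D\,(U_n^*-L_n^*)\big)=0.
\]
Thus a run almost surely never meets a zero denominator.
\end{remark}

As in Theorem~2.7 of \cite{LKPR}, a change of scale yields unbiased estimators of quantities other than probabilities.

\begin{cor}
Let $s\in\mathbf{R}$ and $0<M<\infty$. Suppose that $-M\leq L_n\leq U_n\leq M$, and that \eqref{assu_mean} and \eqref{assu_mg} hold with $L_0=-M$ and $U_0=M$. Then $s$ has an unbiased estimator which almost surely uses finitely many terms of the sequences.
\end{cor}

\begin{proof}
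Apply Theorem~\ref{thm_main} to $(L_n+M)/(2M)$ and $(U_n+M)/(2M)$. The output $C$ has mean $(s+M)/(2M)$, so $M(2C-1)$ has mean $s$.
\end{proof}

\section{Application to Bernoulli Factories} \label{sec_factory}

Let $X_1,X_2,\dots$ be independent $p$-coins, where $p\in\mathcal{P}\subseteq(0,1)$ is unknown, and let $f:\mathcal{P}\to[0,1]$ be given. We recover the constructive half of Proposition~3 of \cite{NacuPeres}, in the form with an auxiliary uniform variable given in Proposition~3.1 of \cite{LKPR}. The choice of $L_n$ and $U_n$ is taken from the latter.

For an array $c(n,k)$, $0\leq k\leq n$, and for $n\geq1$, write
\[
c^*(n,k)=\frac{k}{n}\,c(n-1,k-1)+\frac{n-k}{n}\,c(n-1,k),
\]
where a term with weight zero is omitted.

\begin{prop} \label{prop_factory}
Let $a$ and $b$ be arrays with $a(0,0)=0$ and $b(0,0)=1$, and put
\begin{align*}
g_n(p)&=\sum_{k=0}^n\binom{n}{k}a(n,k)p^k(1-p)^{n-k},\\
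h_n(p)&=\sum_{k=0}^n\binom{n}{k}b(n,k)p^k(1-p)^{n-k}.
\end{align*}
Suppose that
\begin{enumerate}
\item[(i)] $0\leq a(n,k)\leq b(n,k)\leq1$,
\item[(ii)] $g_n(p)\to f(p)$ and $h_n(p)\to f(p)$ for every $p\in\mathcal{P}$,
\item[(iii)] $a^*(n,k)\leq a(n,k)$ and $b^*(n,k)\geq b(n,k)$ for $n\geq1$.
\end{enumerate}
Then an $f(p)$-coin can be produced from the $X_i$ and one independent uniform variable, without knowledge of $p$. More than $n$ tosses are used with probability $h_n(p)-g_n(p)$.
\end{prop}

\begin{proof}
Let $H_n=X_1+\dots+X_n$ and take
\[
\G_n=\sigma(H_n,X_{n+1},X_{n+2},\dots),\qquad L_n=a(n,H_n),\qquad U_n=b(n,H_n).
\]
These $\sigma$-algebras decrease, and (i) and (ii) give \eqref{assu_order} and \eqref{assu_mean} with $l_n=g_n(p)$, $u_n=h_n(p)$ and $s=f(p)$. By independence and symmetry, $\Prob(X_n=1\mid\G_n)=H_n/n$. Hence $L_n^*=a^*(n,H_n)$ and $U_n^*=b^*(n,H_n)$, and (iii) gives \eqref{assu_mg}. All the quantities needed in iteration $n$ of Algorithm~\ref{alg_main} are known functions of $X_1,\dots,X_n$ and $V$, so Theorem~\ref{thm_main} completes the proof.
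\end{proof}

\begin{remark}
The freedom to choose $\G_n$ is useful here, because $(L_n,U_n)$ need not determine $H_n$. For example, take $a(1,k)=k/2$, $a(2,k)=1/2$, $b(1,k)=b(2,k)=1$, and $a(n,k)=b(n,k)=(1+k/n)/2$ for $n\geq3$. Then (i)--(iii) hold with $f(p)=(1+p)/2$, but
\[
\E(L_1\mid L_2,U_2)=p/2,\qquad \E(L_1\mid L_k,U_k,\;k\geq2)=H_3/6.
\]
So the additional assumption of \cite{LKPR} mentioned after \eqref{assu_mg} can fail for valid envelopes. The Bernoulli factory computations in \cite{LKPR} and \cite{FlegalHerbei} in fact condition on $H_n$, and Theorem~\ref{thm_main} covers that version of the algorithm as well.
\end{remark}

\end{document}
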